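\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Fun}{\mathcal{F}}
\newcommand{\et}{\mathsf{t}}
\newcommand{\ez}{\mathsf{z}}
\newcommand{\ey}{\mathsf{y}}
\newcommand{\ef}{\mathsf{f}}
\newcommand{\op}[1]{\mathtt{#1}}

\title{On Supervisory Control of Epistemic Invariants under Nested Observations:\\
Decidability and $\FF_{\varepsilon_0}$-Completeness for Plants without Unobservable Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

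\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of supervisors that enforce epistemic properties of discrete-event systems. The plant is watched by $n$ observers who know the supervisor. The closed loop must be free of deadlock and must satisfy a given formula of epistemic logic after every string. We assume that the observations are nested, that no cycle of the plant is unobservable to the least informed observer, and that the supervisor sees either everything or what one of the observers sees. We prove that this problem is decidable and that finite memory suffices, and we determine its exact complexity. For each fixed $n\ge2$ it is complete for the fast-growing class $\FF_{\Omega_{n-1}}$, where $\Omega_k$ is a tower of $k$ omegas. When $n$ is part of the input it is $\FF_{\varepsilon_0}$-complete, so Peano arithmetic cannot prove the termination of any algorithm that solves it. With two observers it is Ackermann-complete already for one of the epistemic properties of Cui, Ma, Li and Yin. Finally, the problem becomes undecidable for two observers if nestedness is dropped, if unobservable cycles are allowed, or if nonblockingness is required.
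\end{abstract}

\section{Introduction}

\subsection{Backgrounds and Motivations}

When several agents watch the same discrete-event system (DES), requirements often concern what they know about the system and about each other. Cui, Ma, Li and Yin \cite{CMLY} gave a uniform definition of such \emph{epistemic properties} for two observers and showed how to verify them. They closed with two questions: how to handle any number of observers, and how to synthesize a supervisor that enforces an epistemic property.

For verification, the first question is answered by iterating the subset construction \cite{MS,ZHGS}. Synthesis is different. Observers who know the supervisor compute their knowledge in the closed loop, so disabling an event after one string changes what they know after other strings. For a single observer, the usual remedy is a game on state estimates \cite{YL}. One would therefore expect a finite game on estimates of estimates, with one more exponential for each observer.

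This paper answers the two questions together for nested observers, and shows that this expectation is wrong. A supervisor can treat two histories differently even if they lead to the same state and the same estimates. The \emph{number} of such histories is thus a resource that can be accumulated and spent. With more observers, these numbers are arranged in trees.

\subsection{Our Contributions}

We ask for a supervisor under which the plant never deadlocks and every string satisfies a given epistemic formula. The formula may use negation and nesting freely. The first two results assume that the observations are nested (A1), that no cycle is unobservable to the least informed observer (A2), and that the supervisor is fully informed or shares the observation of one observer.

\begin{itemize}
\item First, the problem is decidable for any number of observers, and a finite-state solution can be computed whenever a solution exists (Theorem~\ref{thm:upper}).

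\item Second, for each fixed number $n\ge 2$ of observers the problem is $\FF_{\Omega_{n-1}}$-complete. Thus it is Ackermann-complete for two observers and hyper-Ackermann-complete for three. For unbounded $n$ it is $\FF_{\varepsilon_0}$-complete (Theorem~\ref{thm:main}). The lower bounds need no nested knowledge operators. For two observers, hardness also holds for the single pattern $\langle\forall,\op{Dis}_o,\op F,\op U\rangle$ of \cite{CMLY} (Theorem~\ref{thm:two}).

\item Finally, for two observers and a fully informed supervisor, the problem is undecidable without A1 and undecidable without A2. Under both assumptions, it becomes undecidable if nonblockingness or one existential epistemic property is added. Maximal permissiveness of a given solution is undecidable as well (Theorem~\ref{thm:limits}).
\end{itemize}

\subsection{Related Works}

\textbf{Enforcement of Opacity.}
Control against observers who know the supervisor is studied in \cite{Bad,DDM,YL}; see \cite{CMGY} for a recent account. The supremal solutions of \cite{Bad,DDM} exist because opacity is preserved under unions of languages. Epistemic properties in general are not. Enforcement of two-observer epistemic properties is considered in \cite{Miao}, to our knowledge by editing observations rather than by control.

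\textbf{Synthesis from Knowledge Specifications.}
Synthesis for the logic of knowledge and linear time is decidable for one agent \cite{MV}. The closest work to ours is by van der Meyden and Wilke \cite{MW}. They prove undecidability for one omniscient and one blind agent, and obtain positive results for broadcast environments and for formulas that are positive in the knowledge operators. The idea of storing a lossy counter in a set of indistinguishable histories is theirs. Hierarchical information gives decidability when knowledge is evaluated \emph{without} knowing the strategies \cite{MM}. We keep both negation and informed observers, and restrict the temporal part of the specification to invariance. Our game is a form of the epistemic unfolding of \cite{BKP}. For hierarchical games that unfolding has a finite quotient under homomorphic equivalence \cite{BMB}, but this quotient discards the multiplicities that matter here.

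\textbf{Fast-Growing Complexity.}
The classes $\FF_\alpha$ are due to Schmitz \cite{S16}. Problems complete for $\FF_{\varepsilon_0}$ appear in \cite{HSS,DT}. Balasubramanian and Schmidt \cite{BS} show that coverability in nested reset counter systems of order $k$ is $\FF_{\Omega_k}$-complete, and they bound bad sequences for the embedding order on trees of fixed height. Our game is not monotone for embedding, so we work with a finer order. Our lower bound combines the hydra game \cite{KP} with a restart argument of Mayr \cite{Mayr}.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:mot} gives an example. The problem is formulated in Section~\ref{sec:form} and solved in Section~\ref{sec:syn}. Section~\ref{sec:low} proves the lower bounds and Section~\ref{sec:lim} the undecidability results. Section~\ref{sec:con} concludes. The Appendix bounds the length of bad sequences.

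\section{Preliminaries}\label{sec:pre}

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. It generates the language $\LL(G)$, and $\delta(s)$ abbreviates $\delta(x_0,s)$. An observation function $\HH:\Sigma\to\Delta\cup\{\epsilon\}$ is extended to strings letter by letter. The events are split into controllable ones $\Sigma_c$ and uncontrollable ones $\Sigma_{uc}$. Let $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A supervisor is a map $S:\LL(G)\to\Gamma$. The closed-loop language $\LL(S/G)$ is the least set that contains $\epsilon$, and contains $s\sigma\in\LL(G)$ whenever it contains $s$ and $\sigma\in S(s)$. It is \emph{live} if each of its strings has a proper extension in it.

Let $\Omega_1=\omega$, $\Omega_{k+1}=\omega^{\Omega_k}$ and $\varepsilon_0=\sup_k\Omega_k$. An ordinal $\alpha<\varepsilon_0$ is written in Cantor normal form $\omega^{\alpha_1}+\dots+\omega^{\alpha_r}$ with $\alpha_1\ge\dots\ge\alpha_r$. Its size is $\|\alpha\|=\sum_i(1+\|\alpha_i\|)$. The natural sum is denoted by $\oplus$. Limit ordinals $\lambda$ have the fundamental sequences
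\[
(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1),\qquad
(\gamma+\omega^{\lambda})[x]=\gamma+\omega^{\lambda[x]},\qquad
\varepsilon_0[x]=\Omega_{x+1}.
\]
For a strictly increasing function $g$ with $g(x)>x$, put
\[
F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{\,x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda[x]}(x),
\]
and write $F_\alpha$ when $g(x)=x+1$. The class $\Fun_{<\alpha}$ consists of the functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. The class $\FF_\alpha$ consists of the problems decidable in time $F_\alpha\circ p$ for some $p\in\Fun_{<\alpha}$. Hardness refers to many-one reductions in $\Fun_{<\alpha}$. In particular, $\Fun_{<\omega}$ is the class of primitive recursive functions and $\FF_\omega$ is the Ackermann class.

We use four standard facts, in which $\alpha$ is some $\Omega_k$ or $\varepsilon_0$.
\begin{itemize}
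\item[(F1)] The Hardy rules $(\gamma+1,m)\to(\gamma,m+1)$ and $(\lambda,m)\to(\lambda[m],m)$ rewrite $(\omega^\beta,m)$ into $(0,F_\beta(m))$ for every $\beta<\varepsilon_0$ \cite{SW}.
\item[(F2)] A sequence $\Omega_{k+1}>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_j\|\le g^j(x)$ and $x\ge1$ has at most $F_{g,\Omega_k}(x)$ terms $\alpha_j$. This follows from \cite[Theorem~3.3]{S14}, because the Cicho\'n function of index $\omega^\beta$ is bounded by the Hardy function of that index, which is $F_{g,\beta}$.
\item[(F3)] If $g$ is primitive recursive and $f,f'\in\Fun_{<\alpha}$, then $f\circ F_{g,\alpha}\circ f'\le F_\alpha\circ p$ for some $p\in\Fun_{<\alpha}$ \cite[proof of Theorem~4.2, and Lemma~4.6]{S16}.
\item[(F4)] No $\FF_\alpha$-hard problem is decidable in time bounded by a function of $\Fun_{<\alpha}$ \cite[Section~5]{S16}.
\end{itemize}

\section{Motivating Example}\label{sec:mot}

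A robot enters a building through one of the doors $a_0,\dots,a_m$, where $m\ge1$. Its moves are
\[
0\xrightarrow{a_0}1\xrightarrow{\et}2\xrightarrow{\ez}\bot,\qquad
0\xrightarrow{a_1,\dots,a_m}3\xrightarrow{\ey}4\xrightarrow{\et}5\xrightarrow{\ez}\bot,\qquad
3\xrightarrow{\ez}\bot\xrightarrow{\ez}\bot .
\]
Only $\ey$ is controllable. The user sees every event except $\ey$. The intruder sees the same events but cannot tell the doors apart. Let $Z=\{1,2,4\}$. We require that the intruder always consider it possible that the user knows the robot to be outside $Z$.

\emph{Analysis:}
Just after the robot has entered, the requirement holds iff $\ey$ is disabled after at least one of $a_1,\dots,a_m$, since the user's estimate is then $\{3\}$. After $\et$, it holds iff $\ey$ was enabled after at least one of them, since the estimate is then $\{5\}$. So a solution exists iff $m\ge2$.

The double-estimator of \cite{CMLY} is the same for all $m\ge1$. Moreover, every solution separates two strings that lead to the same state and the same open-loop estimates. Each of the two checks uses up one history, so a synthesis procedure has to count histories.

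\section{General Formulation of Epistemic Control}\label{sec:form}

\subsection{Multi-Agent Knowledge Model}

Observers $1,\dots,n$ have observation functions $\HH_i:\Sigma\to\Delta_i\cup\{\epsilon\}$.

\begin{definition}[Epistemic Formulas]
Formulas are given by $\varphi::=Y\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi$, where $Y\subseteq X$. In a language $L\subseteq\LL(G)$, a string $s\in L$ satisfies $Y$ if $\delta(s)\in Y$. It satisfies $K_i\varphi$ if every $s'\in L$ with $\HH_i(s')=\HH_i(s)$ satisfies $\varphi$. We write $M_i$ for $\neg K_i\neg$, and $L\models\varphi$ if all strings of $L$ satisfy $\varphi$.
\end{definition}

This covers the four universal patterns of \cite{CMLY}, which have a low-level observer $o$ and a high-level observer $a$. A predicate $\op{Kw}_o$ on state estimates is a Boolean combination of the formulas $M_o\{x\}$. The patterns $\langle\forall,\op{Kw}_o,\op T,\op U\rangle$ and $\langle\forall,\op{Kw}_o,\op F,\op U\rangle$ are $M_a\neg\op{Kw}_o$ and $M_a\op{Kw}_o$. The other two are both $K_a\op{Kw}_o\vee K_a\neg\op{Kw}_o$. If the pairs to be distinguished form a set $Z\times Z$, then the distinguishability predicate $\op{Dis}_o$ is $K_o\neg Z$.

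\subsection{The Control Problem}

A supervisor is \emph{located at observer $\kappa$} if $S(s)$ depends only on $\HH_\kappa(s)$. A \emph{fully informed} supervisor is unrestricted.

\begin{problem}[Epistemic Control]\label{prob}
We are given $G$, $\Sigma_c$, $\HH_1,\dots,\HH_n$, a formula $\varphi$, and the type of the supervisor (fully informed, or located at a given observer). Decide whether there is a supervisor $S$ of this type such that $\LL(S/G)$ is live and $\LL(S/G)\models\varphi$.
\end{problem}

Such a supervisor is a \emph{solution}. We consider two assumptions.
\begin{itemize}
\item[\textbf{A1}] For each $i<n$ there is a map $\pi_i:\Delta_i\to\Delta_{i+1}\cup\{\epsilon\}$ with $\HH_{i+1}=\pi_i\circ\HH_i$, where $\pi_i(\epsilon)=\epsilon$.
\item[\textbf{A2}] Every cycle of $G$ contains a \emph{public} event, that is, an event $\sigma$ with $\HH_n(\sigma)\neq\epsilon$.
\end{itemize}
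For natural projections onto alphabets $\Sigma_i$, A1 says that $\Sigma_1\supseteq\dots\supseteq\Sigma_n$. Assumption A2 is the usual absence of unobservable cycles.

\section{Synthesis of Supervisors}\label{sec:syn}

Throughout this section A1 and A2 hold. We cut strings into rounds at the public events, and view control as a game whose positions are trees.

\subsection{Situations and Moves}

Call strings $s,s'$ \emph{twins} if $\HH_1(s)=\HH_1(s')$ and $\delta(s)=\delta(s')$. Call $S$ \emph{uniform} if it makes the same decision on twins. The first lemma shows that twins need not be counted.

\begin{lemma}\label{lem:uniform}
If there is a solution, then there is a uniform solution.
\end{lemma}
\begin{proof}
A supervisor located at an observer is uniform by A1. Let $S$ be a fully informed solution with language $L$. Let $S'(s)$ be the union of $\Sigma_{uc}$ and of the sets $S(s')$ over all twins $s'\in L$ of $s$. Then $S'$ is uniform, and its language $L'$ contains $L$.

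Every string of $L'$ has a twin in $L$, by induction on its length. Indeed, if $s\sigma\in L'$, then $\sigma\in S(s')$ for some twin $s'\in L$ of $s$, and $s'\sigma\in L$ is a twin of $s\sigma$. By A1, twins look alike to all observers. Hence, by induction on formulas, a string satisfies in $L'$ the same formulas as its twins in $L$ satisfy in $L$. Finally, $L'$ is live because $S'(s)\supseteq S(s')$ for each twin $s'\in L$ of $s$.
\end{proof}

\begin{definition}[Situations]
A \emph{situation} $C$ is a finite unordered rooted tree whose leaves all have depth $n-1$ and are labelled by nonempty subsets of $X$. A \emph{point} is a pair $p=(\ell,x)$, where $\ell$ is a leaf and $x$ belongs to its label. We write $p\sim_i p'$ if the two leaves have the same ancestor at depth $n-i$. Every node counts as its own ancestor. The initial situation $C_0$ is a single branch with leaf label $\{x_0\}$.
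\end{definition}

Intuitively, the root is the current observation of observer $n$. The nodes at depth $n-i$ are the observations of observer $i$ that are compatible with it.

A \emph{trace} of $C$ is a pair $(p,u)$ such that $p=(\ell,x)$ is a point, $\delta(x,u)$ is defined, and no event of $u$ before the last is public. Its \emph{end state} is $\delta(x,u)$. By A2 we have $|u|\le|X|$. The trace is \emph{inner} if $\HH_n(u)=\epsilon$, and it is a \emph{$d$-exit} if $\HH_n(u)=d\in\Delta_n$. Put
\[
(p,u)\sim_i(p',u')\iff p\sim_i p'\ \text{ and }\ \HH_i(u)=\HH_i(u').
\]
By A1, $\sim_i$ refines $\sim_{i+1}$.

\begin{definition}[Moves]
A \emph{move} at $C$ is a map $m$ from inner traces to $\Gamma$. If the supervisor is located at $\kappa$, then $m$ must be constant on $\sim_\kappa$-classes. A trace $(p,u)$ is \emph{allowed} if $\sigma\in m(p,u')$ for every prefix $u'\sigma$ of $u$. Formulas are evaluated on the allowed inner traces, using end states and the relations $\sim_i$. The move is \emph{legal} if every allowed inner trace satisfies $\varphi$ and has an allowed extension by one event.

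If there is an allowed $d$-exit, then the \emph{successor} $C\cdot(m,d)$ is defined. Its nodes at depth $n-i$ are the $\sim_i$-classes of allowed $d$-exits, and its edges are given by inclusion. Each leaf is labelled by the end states of its members.
\end{definition}

Let $S$ be a supervisor with language $L$, and let $w\in\HH_n(L)$. Let $E_w$ be the set of strings $s\in L$ with $\HH_n(s)=w$ that are empty or end in a public event. These strings form a situation $C^S_w$. Its nodes at depth $n-i$ are the words $\HH_i(s)$ with $s\in E_w$, and each leaf is labelled by the states that its strings reach. Each $s\in E_w$ gives a point $p(s)=(\HH_1(s),\delta(s))$.

We say that $S$ \emph{plays} the move $m$ at $w$ if $S(su)=m(p(s),u)$ for all $s\in E_w$ and all inner traces $(p(s),u)$. A uniform supervisor of the required type plays some move at every $w$.

\begin{lemma}\label{lem:game}
Suppose that $S$ plays $m$ at $w$. Then $m$ is legal iff every string of $L$ with $\HH_n$-observation $w$ satisfies $\varphi$ and has a proper extension in $L$. Moreover, $wd\in\HH_n(L)$ iff $C^S_w\cdot(m,d)$ is defined, and in that case it is isomorphic to $C^S_{wd}$.
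\end{lemma}
\begin{proof}
Each string of $L$ with observation $w$, and each string of $E_{wd}$, factors uniquely as $su$ with $s\in E_w$. The map $su\mapsto(p(s),u)$ sends the former strings onto the allowed inner traces and the latter onto the allowed $d$-exits. It preserves end states.

The word $\HH_i(s)$ is the shortest prefix of $\HH_i(su)$ that $\pi_{n-1}\circ\dots\circ\pi_i$ maps to $w$. Hence $\HH_i(su)=\HH_i(s'u')$ iff $(p(s),u)\sim_i(p(s'),u')$. By A1, all strings that an observer confuses with $su$ have the same $\HH_n$-observation as $su$. So the map preserves the truth of formulas, and all claims follow.
\end{proof}

\subsection{Coverings}

An additional history may destroy some knowledge that $\varphi$ requires. It is harmless, however, if it can imitate an existing history.

\begin{definition}[Covering]
A \emph{covering} $h:C'\to C$ maps nodes to nodes and the root to the root, preserves leaf labels, and maps the children of each node $v$ \emph{onto} the children of $h(v)$. We write $C\sqsubseteq C'$, and say that $C'$ covers $C$, if such a map exists.
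\end{definition}

Coverings compose, so $\sqsubseteq$ is a quasi-order. A covering acts on points and traces by $h(\ell,x)=(h(\ell),x)$ and $h(p,u)=(h(p),u)$.

\begin{lemma}\label{lem:mono}
Let $h:C'\to C$ be a covering and let $m$ be legal at $C$. Then $m'=m\circ h$ is legal at $C'$. The successors $C'\cdot(m',d)$ and $C\cdot(m,d)$ are defined for the same $d$, and $h$ induces a covering from the first to the second.
\end{lemma}
\begin{proof}
The map $h$ preserves end states and each $\sim_i$. So $m'$ is a move, and a trace of $C'$ is allowed iff its image is.

We claim that $h$ maps each $\sim_i$-class of allowed traces onto such a class. Let $(p',u)$ be allowed in $C'$, and let $(q,v)\sim_i(h(p'),u)$ be allowed in $C$. The leaves below any node are mapped onto the leaves below its image. So there is $q'\sim_i p'$ with $h(q')=q$. The trace $(q',v)$ is allowed, is equivalent to $(p',u)$, and is mapped to $(q,v)$. This proves the claim.

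By the claim and induction on formulas, an allowed inner trace satisfies the same formulas as its image. It also has the same allowed extensions. Hence $m'$ is legal. Since $h$ is onto, allowed $d$-exits exist on one side iff they exist on the other. Applied to them, the claim gives a map between the nodes of the two successors. Each class is mapped onto a class, so this map preserves leaf labels and is onto on children.
\end{proof}

A sequence in a quasi-order is \emph{bad} if no term is below or equal to a later term.

\begin{proposition}\label{prop:length}
There is a primitive recursive function $g$ with the following property. Take an instance of size $N$ with $n$ observers, and any $k\ge\max(1,n-1)$. Then every $\sqsubseteq$-bad sequence $C_0,C_1,\dots$ in which each term is a successor of the previous one has at most $F_{g,\Omega_k}(g(N))$ terms.
\end{proposition}
\begin{proof}
See the Appendix.
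\end{proof}

\subsection{The Synthesis Algorithm}

\begin{definition}[Certificate]
A \emph{certificate} is a finite tree whose vertices $v$ carry situations $C(v)$, with $C_0$ at the root. Each internal vertex carries a legal move $m_v$ and has one child for each successor $C(v)\cdot(m_v,d)$. The situation at each terminal vertex covers the situation at some proper ancestor.
\end{definition}

\begin{theorem}\label{thm:upper}
Under A1 and A2, Problem~\ref{prob} has a solution iff it has a certificate. In that case a finite-state solution can be computed. The problem is in $\FF_{\Omega_{n-1}}$ for each fixed $n\ge2$, and in $\FF_{\varepsilon_0}$ when $n$ is part of the input.
\end{theorem}
\begin{proof}
($\Rightarrow$) By Lemma~\ref{lem:uniform} there is a uniform solution $S$. Label each $w$ in the tree $\HH_n(\LL(S/G))$ by $C^S_w$ and by the move played there. These moves are legal by Lemma~\ref{lem:game}, and every vertex has a child by liveness and A2. Cut each branch at the first situation that covers an earlier one, as in the finite reachability tree of \cite{FS}. By Proposition~\ref{prop:length} the result is finite, so it is a certificate.

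($\Leftarrow$) We define $S$ round by round. For each $w$ that is reached, we maintain an internal vertex $v$ and a covering $h_w:C^S_w\to C(v)$. We start with the root and the identity. Let $S$ play $m_v\circ h_w$ at $w$. By Lemmas~\ref{lem:game} and~\ref{lem:mono}, this move is legal, and $h_w$ induces a covering from $C^S_{wd}$ to the situation at the $d$-child of $v$. If that child is terminal, we compose with its covering of an ancestor and continue from that ancestor. By Lemma~\ref{lem:game}, $S$ is a solution.

The decision $S(su)$ depends only on $v$ and on the trace $(h_w(p(s)),u)$ of $C(v)$. This pair ranges over a finite set and can be updated event by event. For a supervisor located at $\kappa$, it is enough to store $v$ and the $\sim_\kappa$-class of the trace. These can be updated from the $\HH_\kappa$-observation.

For the complexity, search through all legal moves from $C_0$, and stop each branch at the first situation that covers an earlier one. A round multiplies the size of a situation by at most $n|X|(|\Sigma|+1)^{|X|}$. So the running time is elementary in $N$ and the depth of the search. For fixed $n$, apply Proposition~\ref{prop:length} with $k=n-1$, and then (F3). In general take $k=g(N)+1$. The bound is then $F_{g,\varepsilon_0}(g(N))$, and (F3) applies again.
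\end{proof}

\section{Complexity of Epistemic Control}\label{sec:low}

In this section the supervisor is fully informed and all observations are natural projections.

\subsection{Two Observers}\label{sec:two}

A \emph{reset machine} $\RR$ is a finite graph with an initial vertex $q_0$ and a finite set of counters over $\mathbb N$. Each edge is labelled by $\op{inc}(c)$, $\op{dec}(c)$ or $\op{reset}(c)$ for a counter $c$. A decrement is blocked at zero. In a \emph{lossy run}, counters may also decrease arbitrarily after each step. All operations are monotone, so the edges of a lossy run also form a run. Deciding whether there is an infinite run from zero counters is $\FF_\omega$-hard \cite{Sch10}; see also \cite[Section~6]{S16}.

We build a plant $G_\RR$. Its events are the edges of $\RR$ and $\et,\ez,\ef,\ey$. The edges and $\ey$ are controllable. Observer~2 sees the edges, $\et$ and $\ez$. Observer~1 also sees $\ef$. Let $r$ range over the counters and an extra symbol $0$. The initial state is $(q_0,0)$, and a sink $\bot$ has a self-loop $\ez$. An edge $\tau$ from $q$ to $q'$ that acts on $c$ gives the following transitions.
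\begin{itemize}
\item For every $r$, we have $(q,r)\xrightarrow{\tau}(\tau,r)$. For $r\ne c$, we have $(\tau,r)\xrightarrow{\et}(q',r)$.
\item If $\tau$ is an increment, then $(\tau,0)\xrightarrow{\ef}(\tau,c)\xrightarrow{\et}(q',c)$.
\item If $\tau$ is a reset or a decrement, then $(\tau,c)\xrightarrow{\ez}\bot$.
\item If $\tau$ is a decrement, then also $(\tau,c)\xrightarrow{\ey}(\tau,\op{keep})\xrightarrow{\et}(q',c)$.
\end{itemize}
For every edge $\tau$ labelled $\op{dec}(c)$, put $(\tau,\op{keep})$ and all $(\tau,r)$ with $r\neq c$ into a set $Z$. The specification is $\varphi=M_2K_1\neg Z$. It has the pattern $\langle\forall,\op{Dis}_o,\op F,\op U\rangle$, and A1 and A2 hold.

\begin{lemma}\label{lem:tokens}
\emph{(a)} For each infinite run $\tau_1\tau_2\cdots$ of $\RR$ there is a solution that enables only the edge $\tau_{j+1}$ after $j$ occurrences of $\et$.
\emph{(b)} If $\tau_1\et\cdots\tau_j\et$ is in the closed loop of a solution, then $\tau_1\cdots\tau_j$ extends to an infinite run of $\RR$.
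\end{lemma}
\begin{proof}
Let $w=\tau_1\et\cdots\tau_j\et$. Call the closed-loop strings with $\HH_2$-observation $w$ \emph{tokens}, and call them $r$-tokens if they end in a state $(q,r)$. The only possible $0$-token is $w$ itself. A token is determined by the position of $\ef$ in it, so observer~1 tells all tokens apart.

The set $Z$ is met only at observations $w\tau$ where $\tau$ is labelled $\op{dec}(c)$. At such an observation, $\varphi$ holds iff there is a $c$-token $s$ such that $\tau$ is enabled after $s$ and $\ey$ is disabled after $s\tau$. This token has no continuation with observation $w\tau\et$.

(a) Follow the run. At each $\op{dec}(c)$, disable $\ey$ for exactly one $c$-token. Then the number of $c$-tokens always equals the value of $c$, so this is possible. The closed loop is live and satisfies $\varphi$.

(b) By liveness, some edge is enabled after the $0$-token, and the next $\et$ is uncontrollable. So the $0$-token can be followed forever. Along its observations, the numbers of tokens form a lossy run of $\RR$, by the previous description of $\varphi$.
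\end{proof}

Taking $j=0$ in (b) and using Theorem~\ref{thm:upper}, we obtain the following.

\begin{theorem}\label{thm:two}
Consider two observers with $\Sigma_a\subseteq\Sigma_o$, plants satisfying A2, and a fully informed supervisor. Then Problem~\ref{prob} is $\FF_\omega$-complete for specifications of the pattern $\langle\forall,\op{Dis}_o,\op F,\op U\rangle$.
\end{theorem}

The next lemma is a version of Mayr's restart argument \cite{Mayr}.

\begin{lemma}\label{lem:loop}
From a deterministic two-counter machine $\MM$ one can construct a reset machine $\RR_\MM$ with a counter $B$ and the following property. Start $\RR_\MM$ with $B=b$ and all other counters zero. If it has an infinite run, then $\MM$ halts from zero counters. If $\MM$ halts within $T$ steps and $b\ge2T$, then $\RR_\MM$ has an infinite run.
\end{lemma}
\begin{proof}
Use counters $B,U,D_1,D_2$, and write $c\to c'$ for $\op{dec}(c)$ followed by $\op{inc}(c')$. Every simulated step of $\MM$ begins with $B\to U$. An increment of the $j$th counter is $B\to D_j$. A conditional decrement chooses between $D_j\to B$ for the nonzero branch and $\op{reset}(D_j)$ for the zero branch. At the halting state, for each $c\in\{U,D_1,D_2\}$, the machine performs $c\to B$ any number of times and then resets $c$. It then restarts the simulation.

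If $b\ge2T$, the correct simulation can be repeated forever without loss. Conversely, consider an infinite run. Transfers preserve the sum of the counters, and resetting a nonzero counter lowers it. So eventually only zero counters are reset. Since $U\le b$, each simulation is finite, and so is each transfer loop. Hence there are infinitely many restarts. A sufficiently late simulation is then correct and reaches the halting state.
\end{proof}

A large initial value of $B$ never causes a wrong answer. Therefore it suffices to build a process that always terminates and \emph{can} produce a large $B$. Unlike in \cite{BS}, no inverse Hardy computation is needed.

\subsection{Tree Programs}

Fix $k\ge1$ and a finite label set $\Lambda$. A \emph{store} is a finite unordered tree of height at most $k$ whose non-root nodes have labels in $\Lambda$. The \emph{address} of a node is the word of labels on the path from the root to it.

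\begin{definition}[Tree Program]
A \emph{$k$-tree program} has finitely many locations. Each location either branches nondeterministically to one of two locations, or executes an instruction and passes to a next location. For $w\in\Lambda^{<k}$ and $a,b\in\Lambda$, the instructions are as follows.
\begin{itemize}
\item $\op{add}(w,b)$: every node with address $w$ gets a new leaf child labelled $b$.
\item $\op{del}(w,a)$: every node with address $wa$ is removed with its subtree.
\item $\op{ren}(w,a,b)$: every node with address $wa$ is relabelled $b$.
\item $\op{copy}(w,a,b)$: every node with address $wa$ gets a new sibling labelled $b$, carrying a copy of its descendants.
\item $\op{pick}(w,a,b)$: every node with address $w$ chooses a nonempty set of its children labelled $a$, and these are relabelled $b$. The instruction blocks if some such node has no child labelled $a$.
\end{itemize}
Executions start at an initial location $\ell_0$, with a store that consists of the root alone.
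\end{definition}

\begin{proposition}\label{prop:tree}
From a $k$-tree program one can construct, in elementary time, an instance of Problem~\ref{prob} with $n=k+1$ observers that satisfies A1 and A2. It has a solution iff the program has an infinite execution. Its formula has no nested knowledge operators.
\end{proposition}
\begin{proof}
The events are $\et,\ez,\ey,\bar\ey,\ef_1,\dots,\ef_k$, and only $\ey,\bar\ey$ are controllable. For $0\le e\le k$, observer $n-e$ sees $\et,\ez,\ef_1,\dots,\ef_e$. The main states are pairs $(\ell,v)$ of a location and an address, starting from $(\ell_0,\epsilon)$. There is also a sink $\bot$ with a self-loop $\ez$.

Suppose that $\ell$ carries an instruction with first argument $w$ and next location $\ell'$. Its \emph{level} is $d=|w|+1$. An address $v$ is \emph{affected} if $v=w$ in the case of $\op{add}$, and if $v=wav'$ for some $v'$ in the other cases. If $v$ is not affected, the only transition is $(\ell,v)\xrightarrow{\et}(\ell',v)$. If $v$ is affected, the paths from $(\ell,v)$ are
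\[
\begin{array}{l|ll}
\op{add} & \et\ \text{ to }(\ell',v), & \ef_d\et\ \text{ to }(\ell',wb)\\
\op{del} & \ez\ \text{ to }\bot & \\
\op{ren} & \et\ \text{ to }(\ell',wbv') & \\
\op{copy} & \et\ \text{ to }(\ell',v), & \ef_d\et\ \text{ to }(\ell',wbv')\\
\op{pick} & \bar\ey\et\ \text{ to }(\ell',v), & \ey\et\ \text{ to }(\ell',wbv').
\end{array}
\]
A location that branches to $\ell'$ or $\ell''$ has level $0$. For every $v$ it has the paths $\ey\et$ to $(\ell',v)$ and $\bar\ey\et$ to $(\ell'',v)$. Each path of length two has its own middle state.

Let $Y_d$ and $\bar Y_d$ be the sets of states entered by $\ey$ and $\bar\ey$ from locations of level $d$. Let $Q_d$ be the set of states $(\ell,w)$ such that $\ell$ has level $d$ and carries an instruction $\op{pick}(w,a,b)$. The specification is
\[
\varphi=\bigwedge_{d=0}^{k}\bigl(Y_d\rightarrow K_{n-d}\neg\bar Y_d\bigr)\ \wedge\ \bigwedge_{d=1}^{k}\bigl(Q_d\rightarrow M_{n-d+1}Y_d\bigr).
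\]
Assumptions A1 and A2 hold. Strings containing $\ez$ satisfy $\varphi$, never deadlock, and are not confused with strings without $\ez$. So only the observations $\et^j$ of observer $n$ matter.

Say that $E_{\et^j}$ \emph{represents} a location $\ell$ and a store if there is a bijection $x\mapsto s_x$ from the nodes of the store to $E_{\et^j}$ with two properties:
\begin{itemize}
\item[(i)] $\delta(s_x)=(\ell,v)$, where $v$ is the address of $x$;
\item[(ii)] for all $e$ and all nodes $x,x'$ of depth at least $e$, we have $\HH_{n-e}(s_x)=\HH_{n-e}(s_{x'})$ iff $x$ and $x'$ have the same ancestor at depth $e$.
\end{itemize}
The set $E_\epsilon$ represents the initial configuration. Suppose that $E_{\et^j}$ represents some configuration. We determine the decisions that ensure liveness and $\varphi$ at the observation $\et^j$.

At a $\op{pick}$ of level $d$, liveness requires each string with an affected address to enable $\ey$ or $\bar\ey$. By (ii), the first conjunction then says the following. In each subtree rooted at address $wa$, either all strings enable only $\ey$, or all enable only $\bar\ey$. The second conjunction says that each node with address $w$ has such a subtree of the first kind. So the acceptable decisions are exactly the outcomes of the instruction. At a branching location, all strings must likewise enable the same single event. The other instructions involve no decision and no constraint.

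In each case $E_{\et^{j+1}}$ represents the resulting configuration. Property (i) is immediate, and so is (ii) when no node is created. For the remaining cases, note that observer $n-e$ sees $\ef_d$ iff $e\ge d$. After $\op{copy}$, a copied node therefore looks like its original for $e<d$. For $e\ge d$, it is separated from all old nodes, and two copied nodes are confused iff their originals are. This is (ii). After $\op{add}$, a new leaf looks like its parent for $e<d$. For $e=d$, it is separated from the old nodes by $\ef_d$. It is separated from the other new leaves because observer $n-d+1$ already separates their parents.

By induction on $j$, solutions yield infinite executions and conversely.
\end{proof}

\subsection{Any Number of Observers}

\begin{lemma}\label{lem:hydra}
Given $k\ge1$ and $N$, one can construct in elementary time a $k$-tree program with an exit location such that:
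\begin{itemize}
\item[(a)] every execution blocks or reaches the exit after finitely many steps;
\item[(b)] some execution reaches the exit with $F_{\Omega_k}(N)$ leaves labelled $B$ below the root.
\end{itemize}
At the exit, all labels are numbers or $B$.
\end{lemma}
\begin{proof}
The labels are $0,\dots,N+1$, a mark $\bullet$, and $B,U$. The root and the nodes with numerical labels form the \emph{hydra}. Its non-root nodes of depth less than $k$ always have label $0$. The rank of a hydra node of depth $k$ is its label. The rank of any other hydra node is the natural sum of $\omega^\beta$ over the ranks $\beta$ of its children in the hydra.

The program first builds a path ending at address $0^{k-1}(N+1)$, and $N$ leaves labelled $B$ below the root. The root now has rank $\omega^{\Omega_k[N]}$. The program then repeatedly either exits or performs a \emph{cut}. A cut chooses a pair $(d,j)$, with $1\le d\le k$ and $j=0$, or with $d=k$ and $1\le j\le N+1$. It proceeds as follows.
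\begin{enumerate}
\item Execute $\op{pick}(\bullet^{e-1},0,\bullet)$ for $e=1,\dots,d-1$, and then $\op{pick}(\bullet^{d-1},j,\bullet)$.
\item If $j=0$, execute $\op{del}(\bullet^{d-1},\bullet)$ and let $(d',j')=(d-1,0)$. Otherwise let $(d',j')=(k,j-1)$.
\item If $d'=0$, execute $\op{add}(\epsilon,B)$ and end the cut.
\item Repeat any number of times: $\op{pick}(\epsilon,B,U)$, then $\op{copy}(\bullet^{d'-1},\bullet,j')$.
\item Execute $\op{ren}(\epsilon,U,B)$ and $\op{ren}(\bullet^{d'-1},\bullet,j')$. Then execute $\op{ren}(\bullet^{e-1},\bullet,0)$ for $e=d'-1,\dots,1$.
\end{enumerate}
A completed cut leaves no label $\bullet$ or $U$.

(a) Each iteration of step 4 lowers the number of $B$-leaves, so every cut is finite. We show that a completed cut lowers the rank of the root, however many nodes are picked. If $d'=0$, the root loses a child in the hydra. Otherwise, each marked node of depth $d'$ has some rank $\beta$ before the cut, and is replaced by finitely many nodes of a rank $\beta'<\beta$. A finite multiple of $\omega^{\beta'}$ is less than $\omega^\beta$. By step 1, the root and all marked nodes of depth less than $d'$ have a marked child. So their ranks all decrease, by induction towards the root. Hence there are finitely many cuts.

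(b) Let the root have rank $\alpha>0$, and let there be $m$ leaves labelled $B$. If $\alpha$ is a successor, the root has a child of rank $0$. The cut $(1,0)$ on this child performs the first Hardy rule.

If $\alpha$ is a limit, descend from the root through children of least rank, until a node $x$ of successor rank $\beta+1$ is met. Mark exactly this path. If $x$ has depth $k$, use the cut $(k,\beta+1)$. Otherwise, also mark one child of $x$ of rank $0$, and use the cut that deletes it. Run step 4 exactly $m$ times, picking one $B$-leaf each time. Then $x$ is replaced by $m+1$ nodes of rank $\beta$, and the root gets rank $\alpha[m]$. This is the second Hardy rule.

By (F1), we can thus reach $F_{\Omega_k[N]}(N)=F_{\Omega_k}(N)$ leaves labelled $B$.
\end{proof}

\begin{theorem}\label{thm:main}
Under A1 and A2, Problem~\ref{prob} is $\FF_{\Omega_{n-1}}$-complete for each fixed $n\ge2$. It is $\FF_{\varepsilon_0}$-complete when $n$ is part of the input. Hardness holds with a fully informed supervisor, natural projections, two controllable events, and no nested knowledge operators.
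\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. Let $\alpha$ be $\Omega_{n-1}$ or $\varepsilon_0$, and consider a language in $\FF_\alpha$. Two-counter machines simulate Turing machines with elementary overhead \cite{Min}. So, by (F3), a function in $\Fun_{<\alpha}$ maps each input to a machine $\MM$ and a number $N$ with two properties. The input is in the language iff $\MM$ halts. If $\MM$ halts, it does so within $F_\alpha(N)/2$ steps.

Let $k=n-1$ in the first case and $k=N+1$ in the second. Then $F_\alpha(N)=F_{\Omega_k}(N)$. Take the program of Lemma~\ref{lem:hydra}, and continue from its exit with the machine $\RR_\MM$ of Lemma~\ref{lem:loop}. A counter $c$ is stored as leaves labelled $c$ below the root. Implement $\op{inc}(c)$ by $\op{add}(\epsilon,c)$ and $\op{reset}(c)$ by $\op{del}(\epsilon,c)$. Implement $\op{dec}(c)$ by $\op{pick}(\epsilon,c,\bullet)$ followed by $\op{del}(\epsilon,\bullet)$. Every run of $\RR_\MM$ gives an execution of this part, and every execution gives a lossy run.

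An infinite execution must pass the exit, by Lemma~\ref{lem:hydra}(a). Then $\MM$ halts, by Lemma~\ref{lem:loop}. Conversely, if $\MM$ halts, Lemmas~\ref{lem:hydra}(b) and~\ref{lem:loop} give an infinite execution. Proposition~\ref{prop:tree} completes the reduction.
\end{proof}

\begin{corollary}
Assume A1 and A2. For fixed $n\ge2$, no function in $\Fun_{<\Omega_{n-1}}$ bounds the number of states of a smallest solution in terms of the size of a solvable instance. For unbounded $n$, no algorithm that decides Problem~\ref{prob} is provably terminating in Peano arithmetic.
\end{corollary}
\begin{proof}
A given finite-state supervisor can be verified in primitive recursive time, with one subset construction for each knowledge operator. A bound on the number of states would therefore allow an exhaustive search, contradicting Theorem~\ref{thm:main} and (F4). The provably total computable functions of Peano arithmetic are those of $\Fun_{<\varepsilon_0}$ \cite{SW}. Applying this to the running time gives the second claim by (F4).
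\end{proof}

\section{Limits of Decidability}\label{sec:lim}

A closed loop is \emph{nonblocking} for a set of marked states if each of its strings extends within it to a string that reaches a marked state. A solution is \emph{maximally permissive} if no solution has a strictly larger language.

\begin{theorem}\label{thm:limits}
For two observers and a fully informed supervisor, the following are undecidable:
\begin{enumerate}
\item[1)] Problem~\ref{prob} under A1 alone;
\item[2)] Problem~\ref{prob} under A2 alone;
\item[3)] under A1 and A2, whether there is a nonblocking solution;
\item[4)] under A1 and A2, whether some solution also satisfies a given property of the pattern $\langle\exists,\op{Dis}_o,\op T,\op Y\rangle$, which says that some string satisfies $K_a\op{Dis}_o$;
\item[5)] under A1 and A2, whether a given finite-state solution is maximally permissive.
\end{enumerate}
\end{theorem}
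\begin{proof}
1) Take the plant of Section~\ref{sec:two} for $\RR_\MM$. Add a new initial state $\iota$ and states $\xi,\xi'$, with
\[
\iota\xrightarrow{\et}(q_0,0),\qquad \iota\xrightarrow{\ef}\xi\xrightarrow{\ey}\xi'\xrightarrow{\ef}\xi,\qquad
\xi\xrightarrow{\ez}\bot,\qquad \xi'\xrightarrow{\et}(q_0,B).
\]
Add $\iota$ and $\xi'$ to $Z$. At the empty observation of observer~2, $M_2K_1\neg Z$ holds iff $\ey$ is disabled after some closed-loop string $(\ef\ey)^b\ef$. The supervisor may choose any $b\ge0$. After $\et$ there are then one $0$-token and $b$ tokens for $B$, all separated by observer~1. From here the proof of Lemma~\ref{lem:tokens} applies. So a solution exists iff $\RR_\MM$ has an infinite run from some value $B=b$. By Lemma~\ref{lem:loop}, this holds iff $\MM$ halts.

2) We propagate a decision along a chain of observations, in the manner of consensus games \cite{BvB}. Take a deterministic Turing machine that never moves left of its first cell. Write its configurations as words over an alphabet $\Theta$. The \emph{initial} words describe a blank tape of any positive length. Let $u^+$ be the successor of $u$ of the same length. Put $u^+=u$ if the head would leave the word, and leave $u^+$ undefined if $u$ is halting. The machine halts iff a halting word is reachable from an initial word.

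The plant first generates any word over $\Theta\times\Theta$. Observer $a$ sees the first components and observer $o$ the second ones. A finite automaton recognizes the pairs $(u,u)$ and $(u,u^+)$ in which $u$ is a configuration, and it recognizes whether $u$ is initial. After $(u,u)$ the plant may continue with $\mathsf g\mathsf e_1$ or $\mathsf g\mathsf e_2$. After $(u,u^+)$ it may continue with $\mathsf g'\mathsf e_3$. Each $\mathsf e_i$ enters its own state, from which $\ez$ leads to a sink with a self-loop $\ez$. Only $\mathsf g$ and $\mathsf g'$ are controllable. For initial $u$, the event $\mathsf g$ is replaced by an uncontrollable copy.

Both observers see $\ez$, and see $\mathsf g$, its copy and $\mathsf g'$ as $\mathsf g$. Both see $\mathsf e_1$ as $1$ and $\mathsf e_2$ as $2$. Observer $a$ sees $\mathsf e_3$ as $2$, while $o$ sees it as $1$. No event is unobservable, so A2 holds. Let $X_S$ consist of the states entered by $\mathsf e_2$ and $\mathsf e_3$. Take $\varphi=M_aM_o\neg X_S$, which is an instance of high-order opacity \cite{CMLY}.

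Every closed loop is live, and $\varphi$ can fail only where $a$ observes a word $u\mathsf g2$. It holds there iff $u^+$ is defined, $\mathsf g'$ is enabled after $(u,u^+)$, and $\mathsf g$ or its copy is enabled after $(u^+,u^+)$. So in a solution, the set of words $u$ for which $\mathsf g$ or its copy is enabled contains the initial words, is closed under successors, and has no halting word. Conversely, if the machine does not halt, enabling $\mathsf g$ and $\mathsf g'$ exactly for the reachable words $u$ gives a solution.

3)--5) Extend $\RR_\MM$ by a new initial vertex $q_*$. Give it a loop $\tau_+$ labelled $\op{inc}(B)$, and an edge $\tau_{\rm go}$ to $q_0$ labelled $\op{reset}(U)$. By Lemma~\ref{lem:loop}, some infinite run uses $\tau_{\rm go}$ iff $\MM$ halts. Build the plant of Section~\ref{sec:two}, and add the states $(\tau_{\rm go},r)$ with $r\neq0$ to $Z$. Now $\varphi$ forces the $0$-token to take $\tau_{\rm go}$ whenever some token does. The solutions of Lemma~\ref{lem:tokens}(a) meet this condition. Hence, by Lemma~\ref{lem:tokens},
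\[
\text{$\tau_{\rm go}$ occurs in the closed loop of some solution}\iff\MM\text{ halts}.
\]

For 3), mark all states except those of the form $(q_*,r)$ and $(\tau_+,r)$. A nonblocking solution must use $\tau_{\rm go}$. A solution that follows one infinite run through $\tau_{\rm go}$ is nonblocking.

For 4), let $Y$ be the set of states $(\tau_{\rm go},r)$, and take $\op{Dis}_o=K_1Y$. Some string satisfies $K_2K_1Y$ iff $\tau_{\rm go}$ occurs.

For 5), the supervisor that always disables exactly $\tau_{\rm go}$ is a solution, and any larger solution uses $\tau_{\rm go}$. If $\MM$ halts, follow an infinite run through $\tau_{\rm go}$, and also keep $\tau_+$ enabled at all states $(q_*,r)$. Both observers see which edge is taken, so this is a strictly larger solution.
\end{proof}

\section{Conclusion}\label{sec:con}

We solved the supervisory control problem for epistemic invariants with any number of nested observers, for plants without unobservable cycles and for supervisors that are fully informed or located at an observer. Finite memory suffices, but the relevant information is a tree of histories with multiplicities. Each further observer adds one $\omega$ to the tower that indexes the complexity. Two questions remain. One is which further classes of formulas allow multiplicities to be ignored. The other is how far the decidability result extends to delayed knowledge, such as the finite epistemic diagnosability of \cite{CMLY}.

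\section{Appendix}

We prove Proposition~\ref{prop:length} by passing from coverings to embeddings, and from embeddings to ordinals.

Let $\TT_j(\Lambda)$ be the set of finite unordered trees of height at most $j$ with all nodes labelled in $\Lambda$. Let $|t|$ be the number of nodes of $t$. We write $s\le t$ if the roots have the same label and the children of the root of $s$ can be mapped injectively to children of the root of $t$, with each subtree $\le$ its image. For a set $A$ of trees, let ${\uparrow}A$ be its upward closure in $\TT_j(\Lambda)$. A map $f$ between quasi-orders is a \emph{reflection} if $f(x)\le f(y)$ implies $x\le y$. Reflections preserve bad sequences.

The first lemma describes the complement of ${\uparrow}A$ by trees of the same height. Passing to complements is a familiar device for finite sets of vectors; see \cite{Bal}.

\begin{lemma}\label{lem:compl}
One can assign to each finite $A\subseteq\TT_j(\Lambda)$ a finite set $\Pi(A)\subseteq\TT_j(\Lambda\times\{1,*\})$ with the following property. If each member of $\Pi(A)$ is $\le$ some member of $\Pi(A')$, then $A'\subseteq{\uparrow}A$. The total size of $\Pi(A)$ is bounded by a primitive recursive function of $j$, $|\Lambda|$ and the total size of $A$.
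\end{lemma}
\begin{proof}
Let $b$ be the largest out-degree in $A$, or $1$ if that is larger. Define the \emph{reduct} $\rho_A(t)$ recursively. Its root has the label of the root of $t$ and the mark $1$. Consider each isomorphism type that occurs $\mu\ge1$ times among the reducts of the children's subtrees. If $\mu<b$, keep $\mu$ copies of it. Otherwise keep one copy, and change the mark of its root to $*$.

For a reduct $\theta$, let $\theta^{(r)}$ be obtained by recursively replacing each subtree with a $*$-marked root by $r$ copies, and erasing all marks. Induction on the height gives three facts.
\begin{itemize}
\item[(i)] If $\theta\le\theta'$, then $\theta^{(r)}\le\theta'^{(r)}$.
\item[(ii)] We have $t\le\rho_A(t)^{(r)}$ for $r\ge|t|$.
\item[(iii)] If all out-degrees of $s$ are at most $b$ and $s\le\rho_A(t)^{(r)}$, then $s\le t$.
\end{itemize}
For (iii), consider the children of the root of $s$ that are sent to copies of one type with multiplicity $\mu$. There are at most $\mu$ of them if $\mu<b$, and at most $b\le\mu$ otherwise. So they can be sent to distinct children of the root of $t$ with that reduct, and the induction hypothesis applies to each.

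Put $\Pi(A)=\{\rho_A(t):t\notin{\uparrow}A\}$. The number $\nu_j$ of reducts of height at most $j$ satisfies $\nu_0=|\Lambda|$ and $\nu_{j+1}\le|\Lambda|(b+1)^{\nu_j}$. Their out-degrees are at most $b\nu_j$. This gives the size bound.

Suppose that the hypothesis holds, but some $t\in A'$ is not in ${\uparrow}A$. Then $\rho_A(t)\le\rho_{A'}(t')$ for some $t'\notin{\uparrow}A'$. By (ii) and (i), $t\le\rho_{A'}(t')^{(|t|)}$. By (iii) for $A'$, we get $t\le t'$. This contradicts $t'\notin{\uparrow}A'$.
\end{proof}

\begin{lemma}\label{lem:enc}
There is a reflection $\eta$ from situations, ordered by $\sqsubseteq$, into some $\TT_{n-1}(\Lambda)$. Here $|\Lambda|$ is bounded by a primitive recursive function of $n$ and $|X|$, and $|\eta(C)|$ by one of $n$, $|X|$ and $|C|$.
\end{lemma}
\begin{proof}
Let $\Lambda_0=2^X$ and $\Lambda_{j+1}=\{\circ\}\cup(\Lambda_j\times\{0,1,*\})$. We map subtrees of height $j$ into $\TT_j(\Lambda_j)$. A leaf is mapped to itself. Suppose that $C$ has the immediate subtrees $C^1,\dots,C^r$. Then $\eta(C)$ has root label $\circ$ and two kinds of immediate subtrees. The first are $\eta(C^1),\dots,\eta(C^r)$, with all nodes marked $0$. The second are the members of $\Pi(\{\eta(C^1),\dots,\eta(C^r)\})$. The size bounds follow by iterating Lemma~\ref{lem:compl} at most $n$ times.

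Suppose that $\eta(C)\le\eta(C')$. For leaves this means $C=C'$. Otherwise, the marks force the embedding to respect the two kinds. By the first kind and induction, there is an injection that sends each $C^i$ to an immediate subtree of $C'$ that covers it. By the second kind, Lemma~\ref{lem:compl} and induction, every other immediate subtree of $C'$ covers some $C^i$. Together these coverings form a covering $C'\to C$.
\end{proof}

For fixed height, length bounds for $\le$ are proved in \cite{BS}. We need a bound that is uniform in the height, so we give a short proof by the residual method of \cite{SS}.

Let $\mathbb M(P)$ be the set of finite multisets over $P$, ordered by injective domination. For $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_r}$, let
\[
P_\alpha=\mathbb M(P_{\alpha_1})\times\dots\times\mathbb M(P_{\alpha_r})
\]
with the product order, so that $P_0$ is a single point. The norm $|x|$ of $x\in P_\alpha$ counts the multiset members at all depths. A \emph{sum} is a finite disjoint union $P_{\beta_1}+\dots+P_{\beta_s}$ in which different summands are incomparable. Its \emph{rank} is $\omega^{\beta_1}\oplus\dots\oplus\omega^{\beta_s}$. Up to isomorphisms that preserve norms, $P_\alpha\times P_\beta=P_{\alpha\oplus\beta}$, and $\mathbb M(P)=P_\zeta$ if $P$ is a sum of rank $\zeta$.

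\begin{lemma}\label{lem:res}
For $x\in P_\alpha$, the set $\{y\in P_\alpha:x\not\le y\}$ has a reflection into a sum of some rank $\zeta<\omega^\alpha$. The reflection does not increase norms, and $\|\zeta\|$ is bounded by a primitive recursive function of $\|\alpha\|$ and $|x|$.
\end{lemma}
\begin{proof}
We use induction on $\|\alpha\|$. For $\alpha=0$ the set is empty. Otherwise, let $x\not\le y$. Then $x_i\not\le y_i$ in some factor $\mathbb M(P_\gamma)$. Write $\alpha=\alpha'\oplus\omega^\gamma$ and $x_i=\{z_1,\dots,z_m\}$. If every $z_l$ were below at least $m$ members of $y_i$, a greedy choice would give $x_i\le y_i$. So some $z_l$ is below exactly $\mu<m$ members of $y_i$. Fix such a triple $(i,l,\mu)$ for each $y$.

By induction, the elements of $P_\gamma$ that are not above $z_l$ have a reflection into a sum of rank $\zeta'<\omega^\gamma$. Map $y$ to its components other than $y_i$, a list of the $\mu$ members above $z_l$, and the multiset of the images of the remaining members. This is an element of
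\[
P_{\alpha'}\times P_\gamma^{\,\mu}\times P_{\zeta'}=P_\beta,\qquad
\beta=\alpha'\oplus\underbrace{\gamma\oplus\dots\oplus\gamma}_{\mu}\oplus\,\zeta'.
\]
We have $\gamma<\omega^\gamma$, and the ordinals below $\omega^\gamma$ are closed under $\oplus$. Hence $\beta<\alpha$.

Take one summand for each triple. The resulting sum has rank less than $\omega^\alpha$. If the image of $y$ is below that of $y'$, then both use the same triple, and the comparisons of the three parts combine to $y\le y'$. Norms do not increase. There are at most $|x|^2$ triples, each with $\|\beta\|\le\|\alpha\|(|x|+1)+\|\zeta'\|$. The recursion has depth at most $\|\alpha\|$. This gives the size bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
A tree of height at most $j+1$ is a label together with a multiset of trees of height at most $j$. So $\TT_j(\Lambda)$ is a sum of rank $\theta_j$, where $\theta_0=|\Lambda|$ and $\theta_{j+1}=\omega^{\theta_j}\cdot|\Lambda|$. In this sum a tree $t$ has norm $|t|-1$. By induction, $\theta_j<\Omega_{j+1}$.

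By Lemma~\ref{lem:enc}, $\eta(C_0),\eta(C_1),\dots$ is a bad sequence in a sum of rank $\zeta_0=\theta_{n-1}<\Omega_{k+1}$. Its first term $x$ lies in some summand $P_\alpha$, and no later term is above $x$. Replace this summand by the sum of Lemma~\ref{lem:res}. The remaining terms become a bad sequence in a sum of rank $\zeta_1<\zeta_0$, and their norms do not increase. Repeating this gives ordinals $\zeta_0>\zeta_1>\cdots$, at least one for each term $C_j$.

Put $N_j=N+|C_j|+\|\zeta_j\|$. We have $|C_{j+1}|\le n|X|(|\Sigma|+1)^{|X|}|C_j|$. Together with the size bounds of Lemmas~\ref{lem:enc} and~\ref{lem:res}, this gives a primitive recursive function $g$, independent of the instance, with $N_0\le g(N)$ and $N_{j+1}\le g(N_j)$. We may take $g$ strictly increasing with $g(x)>x$. Then $\|\zeta_j\|\le g^j(g(N))$, and (F2) gives the bound.
\end{proof}

\end{document}
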